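# AN ADAPTIVE SCHEME FOR COMPETING QUEUES WITH LINEAR CONSTRAINTS: BOUNDED REGRET UNDER FOUR MOMENTS, OPTIMAL RATES DOWN TO TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several discrete-time queues share one server, with i.i.d. batch arrivals, geometric services and random routing. A linear average cost is to be minimized over non-idling policies, subject to any number of linear average constraints, and the statistics are unknown. A single adaptive policy is shown to be optimal for every stable and feasible instance in which each queue receives traffic and the arrivals and initial state have second moments. Neither strict feasibility nor non-degeneracy is needed. If the arrivals have a moment of order $p$, $2\le p<4$, the expected cumulative cost and constraint values over $n$ slots exceed their targets by at most $o(n^{2-p/2})$. With four moments, the excess is bounded by a constant which depends on the instance. Even for two queues, no policy improves these orders throughout the corresponding moment classes, and the fourth moment condition for boundedness cannot be weakened.

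## 1. INTRODUCTION:

Suppose that voice and data packets wait in separate buffers for a slotted, unreliable channel. The controller wants to keep the data backlog small while holding the average voice backlog below a level $V$. Nain and Ross [14] proved that it is optimal to randomize between the two priority rules, with a bias that depends on the traffic statistics. Shwartz and Makowski [17] estimated this bias on line by stochastic approximation. Their main result (Theorems 4.1 and 4.2 there) states that, under second moment assumptions, the estimates converge in probability and the resulting policy is optimal. In other words, the expected excess of cost and of constraint accumulated over $n$ slots, called here the *regret*, is $o(n)$.

Later work went in several directions. Makowski and Shwartz [13] obtained almost sure convergence for $K$ queues with routing, with a single target value and moments of higher order. Altman and Shwartz [1] treated several constraints by time sharing among priority rules. Bhattacharya, Georgiadis and Tsoucas [3] gave asymptotically optimal adaptive rules for separable problems in M/GI/1 queues with feedback. For per-class delay constraints in the M/G/1 queue with four moments, Li and Neely [12] bounded the cumulative violation by $O(\sqrt n)$, at an average cost within a tunable distance of the optimum.

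Bounded regret is known for learning the $c\mu$ rule *without* constraints [11]. For finite constrained Markov decision problems there are worst-case bounds of order about $\sqrt n$ (see [18] and its references), and Jiang and Ye [9] obtained instance-dependent logarithmic bounds.

The present paper determines the best order of regret for constrained competing queues over each moment class. The assumptions are those of the abstract, stated as (R1)-(R3) below. Under them, one policy is optimal for any number of queues and constraints, and its randomization probabilities approach the optimal set almost surely. Its regret is $o(n^{2-p/2})$ with $p\in[2,4)$ arrival moments and $O(1)$ with four. The policy is not told $p$. Matching lower bounds hold in the two-queue model of [17].

The policy is not the recursion of [17], about which nothing new is claimed. It randomizes once per busy cycle, identifies an optimal vertex of a linear program, and removes the leading statistical bias from its estimate of that vertex. As in [17], constraints bear on expected values. The constants depend on the instance.

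Section 2 sets up the model, and Section 3 recalls the solution for known statistics. The scheme and the three main theorems appear in Section 4. Sections 5 and 6 collect facts valid for all non-idling policies. Convergence is proved in Section 7, the regret bound in Section 8, and the lower bound in Section 9.

Throughout, $|\cdot|$ is the $\ell^1$ norm, $e_1,\dots,e_K$ are the unit vectors, and $e_0=0$. The notation $\mathbb E[Y;G]$ means $\mathbb E[Y\mathbf 1_G]$. The letter $C$ denotes finite constants which may depend on the instance but not on any time index.

## 2. THE MODEL AND ITS ASSUMPTIONS:

**The dynamics**

The queues are indexed by $\mathcal K=\{1,\dots,K\}$, and $X(n)\in\mathbb N^K$ lists their contents at the start of slot $n$, with $X(1)=\Xi$. The arrival vectors $A(n)\in\mathbb N^K$ have a common law $Q$, with $\lambda=\mathbb EA$ and $\Lambda=\mathbb EAA^\top$. Their components may be dependent.

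A customer served at queue $i$ in slot $n$ moves to queue $B_i(n)\in\{0,\dots,K\}$, where $0$ is the exit and $\mathbb P[B_i(n)=j]=P_{ij}$. A failed service corresponds to $j=i$. The variables $\Xi$, $A(n)$, $B_i(n)$ are mutually independent. The control $U(n)$ is either a non-empty queue or $0$ (idling). With $B_0(n)=0$,

$$X(n+1)=X(n)+A(n)+e_{B_i(n)}-e_i\quad\text{on }[U(n)=i].\tag{2.1}$$

An *admissible* policy selects $U(n)$ from $\Xi$, the variables $A(t),B(t)$ for $t<n$, and private randomization. The class $\Pi$ consists of the *non-idling* policies, for which $U(n)=0$ only if $X(n)=0$.

**The problem**

Given $c,d_1,\dots,d_L\in\mathbb R^K$ and $V_1,\dots,V_L\in\mathbb R$, set

$$J(\pi)=\limsup_n\frac1n\mathbb E^\pi\sum_{t\le n}c\cdot X(t),\qquad J_l(\pi)=\limsup_n\frac1n\mathbb E^\pi\sum_{t\le n}d_l\cdot X(t).$$

Problem (P) is to minimize $J$ over the policies in $\Pi$ with $J_l\le V_l$ for all $l$. Its value is denoted by $J^*$. The standing assumptions are as follows.

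**(R1):** The matrix $P=(P_{ij})_{i,j\in\mathcal K}$ has spectral radius less than one, the row vector $u=\lambda^\top(\mathrm{Id}-P)^{-1}$ has positive entries, and $\rho:=\sum_{i\in\mathcal K}u_i<1$.

**(R2):** $\mathbb E|\Xi|^2<\infty$ and $\mathbb E|A|^2<\infty$.

**(R3):** Some policy in $\Pi$ meets the constraints.

The *regret* of $\pi$ is

$$R_n(\pi)=\max\Big\{0,\ \mathbb E^\pi\sum_{t\le n}c\cdot X(t)-nJ^*,\ \max_l\Big(\mathbb E^\pi\sum_{t\le n}d_l\cdot X(t)-nV_l\Big)\Big\}.\tag{2.2}$$

**The two-queue problem**

The problem of [17] is the case $K=2$, $P_{i0}=\mu_i=1-P_{ii}$, $c=e_2$, $L=1$, $d_1=e_1$, $V_1=V$. Here the restriction to $\Pi$ costs nothing. Given any admissible $\pi$, let $\pi'$ simulate $\pi$ and serve the same queue whenever it can, and otherwise any non-empty queue. Induction on $n$ gives

$$\pi'\in\Pi,\qquad X'(n)\le X(n)\ \text{componentwise for all }n.\tag{2.3}$$

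**Cycles and mixtures**

Let $\tau_1<\tau_2<\cdots$ be the times at which $X(t)=0$. For $m\ge1$, *cycle* $m$ consists of the slots $\tau_m\le t<\tau_{m+1}$, and its length is $T_m$. Put $T_0=\tau_1-1$.

A permutation $\sigma$ of $\mathcal K$ is identified with the *priority rule* that serves the first non-empty queue among $\sigma(1),\dots,\sigma(K)$. A *mixture* is a probability vector $q=(q_\sigma)$. To *use* $q$ in a cycle is to draw $\sigma$ from $q$ in the first slot and follow it until the cycle ends.

## 3. OPTIMALITY WHEN THE STATISTICS ARE KNOWN:

For non-empty $S\subseteq\mathcal K$, define $w^S$ by

$$w_i^S=1+\sum_{j\in S}P_{ij}w_j^S\quad(i\in S),$$

with $w_i^S=0$ for all other $i$, including $i=0$. Then $w_i^S\ge1$ on $S$, and $\rho_S:=\lambda\cdot w^S\le\rho$. With $u_0=1-\rho$, put

$$G_i^S=w^S\cdot A+w^S_{B_i}-w^S_i,\qquad b(S)=\frac{1}{2(1-\rho_S)}\sum_{i=0}^Ku_i\,\mathbb E(G_i^S)^2.\tag{3.1}$$

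Let $x^\sigma$ solve the triangular system

$$w^S\cdot x=b(S),\qquad S=\{\sigma(1),\dots,\sigma(j)\},\quad 1\le j\le K.\tag{3.2}$$

Each $x^\sigma$ is a rational function of $(\lambda,\Lambda,P)$ whose denominator does not vanish under (R1). Write $x(q)=\sum_\sigma q_\sigma x^\sigma$, and consider the program

$$\text{(LP):}\quad\text{minimize }c\cdot x(q)\text{ over mixtures with }d_l\cdot x(q)\le V_l,\ 1\le l\le L.$$

Its set of solutions is denoted by $\mathcal Q^*$.

**Theorem 3.1.** *Under (R1)-(R3), (LP) is feasible and has value $J^*$. Using a fixed $q\in\mathcal Q^*$ in every cycle solves (P).*

This is the known achievable region description [1, 2, 10]. It is proved in Section 6, because a finite-horizon form under (R2) is needed later.

## 4. AN ADAPTIVE IMPLEMENTATION:

For cycle $m$, record the vector

$$\xi_m=\Big(T_m,\ \sum A(t),\ \sum A(t)A(t)^\top,\ (N_{ij})_{i\in\mathcal K,\,0\le j\le K}\Big).$$

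The sums run over the cycle, and $N_{ij}$ counts its slots with $U(t)=i$ and $B_i(t)=j$. Only the outcomes of services actually attempted are needed.

Any non-negative vector $\zeta$ of this format yields values of $(\lambda,\Lambda,P)$: divide the second and third blocks by the first, and normalize the rows of the fourth. Call $\zeta$ *regular* if these values are defined and satisfy (R1). In that case (3.1)-(3.2) produce vectors $x^\sigma(\zeta)$ and $x(q,\zeta)=\sum_\sigma q_\sigma x^\sigma(\zeta)$.

By Lemma 5.1 below, the $\xi_m$ are i.i.d. and their mean $\theta$ yields the true parameters. Thus $x^\sigma(\theta)=x^\sigma$, non-negative vectors near $\theta$ are regular, and $x^\sigma(\cdot)$ is smooth near $\theta$.

After cycle $3k$, form three independent estimates,

$$\hat\theta_k=\frac1k\sum_{i\le k}\xi_{3i}\mathbf 1[T_{3i}\le i^{1/5}],\qquad\theta'_k=\frac1k\sum_{i\le k}\xi_{3i-1},\qquad\theta''_k=\frac1k\sum_{i\le k}\xi_{3i-2},\tag{4.1}$$

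and let $\epsilon_k=1/\lceil\log_2(k+1)\rceil$. The policy $\alpha$ uses a mixture $q_k$ in cycles $3k+1$, $3k+2$ and $3k+3$. Here $q_0$ is a fixed priority rule, also followed before $\tau_1$. If $\hat\theta_k$ is not regular, then $q_k=q_0$. Otherwise $q_k$ is computed in three steps, with all ties broken by fixed deterministic rules.

**Step 1: A relaxed program.** Let $\delta_k$ be the least $\delta\ge0$ for which some mixture satisfies $d_l\cdot x(q,\hat\theta_k)\le V_l+\delta$ for all $l$. Put $\kappa_k=\delta_k+\epsilon_k^2$ and

$$v_k=\min\{c\cdot x(q,\hat\theta_k):\ d_l\cdot x(q,\hat\theta_k)\le V_l+\kappa_k\text{ for all }l\}.\tag{4.2}$$

Let $\tilde q_k$ be a basic optimal mixture. It has at most $L+1$ non-zero entries.

**Step 2: Selection of a vertex.** A *pattern* is a pair $\beta=(F,I)$, where $F$ is a non-empty set of priority rules and $I\subseteq\{1,\dots,L\}$. A *refinement* of $\beta$ is a pattern obtained by deleting one rule from $F$ or adding one index to $I$. The pattern *passes* if some mixture $q$ vanishing off $F$ satisfies

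$$\begin{aligned}c\cdot x(q,\hat\theta_k)&\le v_k+\epsilon_k,\\ d_l\cdot x(q,\hat\theta_k)&\le V_l+\kappa_k\quad\text{for all }l,\\ d_l\cdot x(q,\hat\theta_k)&\ge V_l-\kappa_k\quad\text{for }l\in I.\end{aligned}\tag{4.3}$$

Start from $\beta_{k-1}$ if it is defined and passes. Otherwise start from $(\operatorname{supp}\tilde q_k,\emptyset)$, which always passes. Move to a passing refinement for as long as there is one. Call the final pattern $\beta_k$, and let $\hat q_k$ be a solution of (4.3) for it.

**Step 3: Bias correction.** Let $M_\beta(\zeta)$ be the matrix with columns indexed by $F$, one row of ones, and one row $(d_l\cdot x^\sigma(\zeta))_{\sigma\in F}$ for each $l\in I$. Put $D_\beta=\det(M_\beta^\top M_\beta)$. When $\zeta$ is regular and $D_\beta(\zeta)>0$, let $f_\beta(\zeta)$ be the unique minimizer of

$$\sum_{l\in I}(d_l\cdot x(q,\zeta)-V_l)^2$$

among real vectors $q$ which vanish off $F$ and sum to one. This function is rational, and it is smooth near such $\zeta$. With $\beta=\beta_k$, set

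$$\check q_k=2f_\beta\Big(\frac{\theta_k'+\theta_k''}2\Big)-\frac12f_\beta(\theta_k')-\frac12f_\beta(\theta_k'').\tag{4.4}$$

Take $q_k=\check q_k$ if $\check q_k$ is defined, is non-negative, and satisfies $|\check q_k-\hat q_k|\le D_\beta(\hat\theta_k)$. Otherwise take $q_k=\hat q_k$.

Three of these ingredients have antecedents. The truncated mean in (4.1) is of the kind used in [5]. Finding one optimal basis by elimination, and then keeping to it, is the approach of [9]. Formula (4.4) is Quenouille's half-sample jackknife [15], and a related second-order expansion underlies the estimators of [4].

**Theorem 4.1.** *Assume (R1)-(R3), and let the system operate under $\alpha$.*

*(1): Almost surely, $\operatorname{dist}(q_k,\mathcal Q^*)\to0$.*

*(2): The distance from $\frac1n\sum_{t\le n}X(t)$ to $\{x(q):q\in\mathcal Q^*\}$ tends to zero almost surely, and so does the distance from its mean to that set. In particular, $\alpha$ solves (P).*

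**Proof:** See Section 7.

In the two-queue problem, suppose that $V$ lies between the voice backlogs of the two priority rules, endpoints included. Every optimal mixture then has $x_1(q)=V$, so $J_1(\alpha)=V$. This is the optimality conclusion of [17], under the same moment assumptions.

**Theorem 4.2.** *Assume (R1)-(R3) and $\mathbb E|A|^p<\infty$. Then*

$$R_n(\alpha)=o(n^{2-p/2})\quad\text{if }2\le p<4,\qquad\qquad\sup_nR_n(\alpha)<\infty\quad\text{if }p=4.$$

*If $p>2$, then $q_k$ converges almost surely to a point of $\mathcal Q^*$, even when (LP) has several solutions.*

**Proof:** See Section 8.

For the converse, consider the two-queue problem. Fix $\mu_1,\mu_2\in(0,1]$, $V>0$, and a square integrable law for $\Xi$. Let $\phi:\mathbb N\to[1,\infty)$ satisfy $\phi(x)\ge x^2$. The arrival laws with $\mathbb E\phi(|A|)<\infty$ form a complete metric space under the distance $\sum_a\phi(|a|)\,|Q(a)-Q'(a)|$. Let $\mathcal U_\phi$ be the open subset on which (R1) holds and

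$$x_1^{(1,2)}<V<x_1^{(2,1)}.$$

**Theorem 4.3.** *The set $\mathcal U_\phi$ is non-empty. Suppose that either*

*(a): $\phi(x)=1+x^p$ with $2\le p<4$, and $1\le\omega_n=o(n^{2-p/2})$; or*

*(b): $\phi(x)=o(x^4)$, and $\omega_n=1$.*

*Then, for every fixed admissible policy $\pi$, the laws $Q$ under which $\limsup_nR_n(\pi)/\omega_n=\infty$ form a dense $G_\delta$ subset of $\mathcal U_\phi$.*

**Proof:** See Section 9.

The policy in Theorem 4.3 may idle, and it may depend on $\mu_1$, $\mu_2$, $V$ and $\phi$.

The scheme need not enumerate the $K!$ rules. Separation for the duals of the programs in Step 1 amounts to minimizing a linear function over the $x^\sigma(\hat\theta_k)$, which the greedy procedure in Lemma 6.1 does. Step 2 involves $O(L^2)$ programs with at most $L+1$ variables. For rational $c,d_l,V_l$, the ellipsoid method [6] therefore performs an update at slot $n$ in time polynomial in $K$, $L$, $\log n$ and the length of these data.

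## 5. CYCLES UNDER NON-IDLING POLICIES:

In this section and the next, the policy is any member of $\Pi$. Let $\mathcal G_m$ denote the history, randomizations included, before slot $\tau_m$. Put $\bar T=1/(1-\rho)$.

**Lemma 5.1.** *Assume (R1)-(R2).*

*(1): Each $\xi_m$ is independent of $\mathcal G_m$. Its law depends neither on $m$ nor on the policy, and its mean is $\theta=\bar T\,(1,\lambda,\Lambda,(u_iP_{ij}))$.*

*(2): During cycle $m$, $|X(t)|\le T_m$, and before $\tau_1$, $|X(t)|\le T_0$. Cycle $m$ has at most $T_m$ arrivals, so every coordinate of $\xi_m$ is at most $T_m^2$.*

*(3): $\mathbb ET_0^2<\infty$. If $\mathbb E|A|^p<\infty$ with $p\ge2$, a generic cycle length $T$ satisfies $\mathbb ET^p<\infty$.*

**Proof:** Give each customer, on arrival, a hidden itinerary: an independent Markov chain with transitions $P_{ij}$, run until exit. The outcome of a service is read from the itinerary of the head-of-line customer, and the unused $B_j(t)$ are drawn independently. By the Markov property, this construction has the law described in Section 2.

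Let $s(t)$ be the number of services required by the batch $A(t)$. These variables are i.i.d. with mean $\rho$. Itinerary lengths have geometric tails, so Minkowski's inequality gives $\mathbb Es(t)^p\le C\,\mathbb E|A|^p$.

Under any non-idling policy, the number $W(t)$ of outstanding services obeys $W(t+1)=(W(t)-1)^++s(t)$. Hence $T_m$ is the time at which the random walk with steps $1-s(t)$, $t\ge\tau_m$, first reaches $1$. The steps are integers at most $1$, with mean $1-\rho$, so $\mathbb ET=\bar T$.

The customers served in a cycle are exactly those who arrive in it. Thus $\xi_m$ is a fixed function of the batches and itineraries from slot $\tau_m$ on. The strong Markov property and Wald's identity give (1). Every customer needs at least one slot, which gives (2).

For a random walk with positive drift, first passage times have a $p$-th moment if the negative part of a step does ([7], Chapter 3, Theorem 3.1). This gives $\mathbb ET^p<\infty$. Finally, $T_0$ is a sum of $W(1)$ independent copies of $T$, and $\mathbb EW(1)^2<\infty$. Δ

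Define $h_n=\mathbb E[T^2\min(T^2,n)]\ge1$. For $2\le p\le4$, the integrand is at most $T^pn^{2-p/2}$. If $\mathbb E|A|^p<\infty$, dominated convergence therefore yields

$$h_n=o(n^{2-p/2})\quad(2\le p<4),\qquad\sup_nh_n<\infty\quad(p=4).\tag{5.1}$$

## 6. THE PERFORMANCE REGION AND THEOREM 3.1:

Define

$$\mathcal P=\{x:\ w^S\cdot x\ge b(S)\text{ for all }S,\text{ with equality for }S=\mathcal K\},$$

$$z_m=\bar T^{-1}\,\mathbb E\Big[\sum_{\tau_m\le t<\tau_{m+1}}X(t)\ \Big|\ \mathcal G_m\Big].$$

The next proof combines the quadratic potential method of [2] with Klimov's greedy procedure [10].

**Lemma 6.1.** *Under (R1)-(R2), $z_m\in\mathcal P$. If a $\mathcal G_m$-measurable mixture $q$ is used in cycle $m$, then $z_m=x(q)$. Moreover, $\mathcal P$ is the convex hull of the $x^\sigma$.*

**Proof:** Fix $S$. Put $Y(t)=w^S\cdot X(t)$ and $G(t)=Y(t+1)-Y(t)$. Since $Y$ vanishes at both ends of the cycle, the sum of $2Y(t)G(t)+G(t)^2$ over the cycle is zero. By Lemma 5.1, the absolute values of these terms sum to at most $CT_m^2$. Each term may therefore be conditioned on the past and on $U(t)$.

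Given $U(t)=i$, the increment $G(t)$ has the law of $G_i^S$. Its mean is $\rho_S-1$ for $i\in S$, and at least $\rho_S$ otherwise. On average the cycle contains $\bar Tu_i$ slots with $U(t)=i$, for $0\le i\le K$. Consequently

$$\bar T(1-\rho_S)\big(w^S\cdot z_m-b(S)\big)=\sum_{i\in\{0,\dots,K\}\setminus S}(\mathbb EG_i^S+1-\rho_S)\ \mathbb E\Big[\sum_tY(t)\mathbf 1[U(t)=i]\ \Big|\ \mathcal G_m\Big],$$

where $t$ runs over the cycle. The right side is non-negative. It vanishes if $Y(t)=0$ whenever $U(t)\notin S$. This is always so for $S=\mathcal K$, and under the rule $\sigma$ it is so for the sets in (3.2). The first two claims follow, and so does $x^\sigma\in\mathcal P$.

Now take $a\in\mathbb R^K$, and start from $a^K=a$ and $S_K=\mathcal K$. For $j=K,\dots,1$, let $y_j=\min_{i\in S_j}a_i^j/w_i^{S_j}$, attained at $\sigma(j)$, and put

$$a^{j-1}=a^j-y_jw^{S_j},\qquad S_{j-1}=S_j\setminus\{\sigma(j)\}.$$

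Each $a^{j-1}$ is non-negative and vanishes off $S_{j-1}$. Hence $a=\sum_jy_jw^{S_j}$, with $y_j\ge0$ for $j<K$. It follows that $a\cdot x\ge\sum_jy_jb(S_j)=a\cdot x^\sigma$ on $\mathcal P$. Since $a$ is arbitrary, the separation theorem gives the last claim. Δ

Let $\nu=\nu(n)\le n$ be the number of indices $m\ge1$ with $\tau_m\le n$.

**Lemma 6.2.** *Under (R1)-(R2), for each affine function $g$ there is a constant $C$, independent of the policy, such that*

$$\Big|\,\mathbb E\sum_{t\le n}g(X(t))-\bar T\,\mathbb E\sum_{m=1}^{\nu}g(z_m)\Big|\le Ch_n.\tag{6.1}$$

**Proof:** Let $Y_m$ be the sum of $g(X(t))$ over cycle $m$. Then $\mathbb E[Y_m\mid\mathcal G_m]=\bar Tg(z_m)$ and $[m\le\nu]\in\mathcal G_m$. By Lemma 5.1,

$$\Big|\sum_{t\le n}g(X(t))-\sum_{m=1}^\nu Y_m\Big|\le C(T_0^2+T_\nu^2).\tag{6.2}$$

Decomposing according to the start of the cycle that contains slot $n$ gives

$$\mathbb E[T_\nu^2;\nu\ge1]=\sum_{t\le n}\mathbb P[X(t)=0]\ \mathbb E[T^2;T>n-t]\le\mathbb E[T^2\min(T,n)]\le h_n.$$

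Taking expectations in (6.2) completes the proof. Δ

**Proof of Theorem 3.1:** Apply (6.1) to the coordinate functions and to the constant $1$. Since $h_n=o(n)$, the vector $\frac1n\mathbb E\sum_{t\le n}X(t)$ differs by $o(1)$ from $\mathbb E\sum_{m\le\nu}z_m/\mathbb E\nu$, which lies in $\mathcal P$.

If $\pi$ meets the constraints, any limit point is therefore of the form $x(q)$, with $q$ feasible for (LP) and $c\cdot x(q)\le J(\pi)$. Conversely, using $q$ in every cycle gives the limit $x(q)$. Δ

Linear programming duality, which needs no strict feasibility, provides $\gamma_l\ge0$ with

$$c\cdot x-J^*+\sum_l\gamma_l(d_l\cdot x-V_l)\ge0,\qquad x\in\mathcal P.\tag{6.3}$$

Insert this function in (6.1). A policy in $\Pi$ with $\mathbb E\sum_{t\le n}d_l\cdot X(t)\le nV_l$ for all $l$ then has expected cumulative cost at least $nJ^*-Ch_n$. So, up to the orders in Theorem 4.2, the benchmark $nJ^*$ also applies to controllers who know the statistics and the horizon.

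## 7. CONVERGENCE OF THE MIXTURES $\{q_k\}$:

In this section and the next, (R1)-(R3) hold and the policy is $\alpha$. Let $\hat P_k$ be the routing probabilities obtained from $\hat\theta_k$, and let $\Gamma_k=[\,|\hat\theta_k-\theta|\le\epsilon_k^3\,]$.

**Lemma 7.1.** *Almost surely, $\hat\theta_k\to\theta$ and $\hat P_k-P=o(\epsilon_k^2)$. If $\mathbb E|A|^p<\infty$ for some $p\in(2,4]$, then $\mathbb P[\Gamma_k^c]\le Ck^{-2}$.*

**Proof:** Each coordinate of $\hat\theta_k$ is an average of independent variables in $[0,k^{2/5}]$. By Hoeffding's inequality, it deviates from its mean by more than $\epsilon_k^4$ with probability at most

$$2\exp(-2k^{1/5}\epsilon_k^8)\le Ck^{-2}.$$

Its bias is at most $\frac1k\sum_{i\le k}\mathbb E[T^2;T>i^{1/5}]$. This tends to zero, and it is $O(k^{-(p-2)/5})$ under the additional assumption. The counts $N_{ij}$ are at most $T$, so their bias is $O(k^{-1/5})$ under (R2) alone. The Borel-Cantelli lemma gives the almost sure statements. Δ

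Without strict feasibility, the value of a linear program can jump under small changes of its coefficients. The next lemma rules out an upward jump here. It uses Hoffman's bound [8]: for each matrix $H$ there is a constant $C$ such that, for all $y$ and $h$,

$$\operatorname{dist}(y,\{x:Hx\le h\})\le C|(Hy-h)^+|,$$

provided that the set is non-empty.

**Lemma 7.2.** *Almost surely, $\kappa_k\to0$ and $\limsup_kv_k\le J^*$.*

**Proof:** Fix a path on which the almost sure statements of Lemma 7.1 hold, and take $k$ large. Since $x^\sigma(\hat\theta_k)\to x^\sigma$ and (LP) is feasible, $\delta_k\to0$.

Introduce an auxiliary model with the *true* routing probabilities. Its arrival law is the empirical law of $A(t)$ over the cycles retained in $\hat\theta_k$. This model satisfies (R1)-(R2). Let $y_k^\sigma$ and $\mathcal P_k$ be its priority vectors and its region. Smoothness in $(\lambda,\Lambda,P)$ gives

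$$|y_k^\sigma-x^\sigma(\hat\theta_k)|\le C|\hat P_k-P|=o(\epsilon_k^2).\tag{7.1}$$

By (7.1), Lemma 6.1 and the definition of $\delta_k$, the polyhedron

$$\mathcal R_k=\{x\in\mathcal P_k:\ d_l\cdot x\le V_l+\delta_k+\tfrac12\epsilon_k^2\text{ for all }l\}$$

is non-empty. Its coefficient matrix consists of the $w^S$ and the $d_l$, and so does not depend on $k$. For $q^*\in\mathcal Q^*$, the point $x(q^*)$ violates its inequalities by $o(1)$.

Hoffman's bound gives points of $\mathcal R_k$ converging to $x(q^*)$. By Lemma 6.1, they are convex combinations of the $y_k^\sigma$. By (7.1), the corresponding mixtures are feasible in (4.2) for large $k$, and their objective values tend to $J^*$. Δ

**Proof of Theorem 4.1:** (1): For $\beta=(F,I)$, let $\mathcal Q^*(\beta)$ be the set of optimal mixtures which vanish off $F$ and meet the constraints in $I$ with equality.

Fix a path on which Lemmas 7.1 and 7.2 apply and $\theta_k',\theta_k''\to\theta$. Every subsequence has a further subsequence along which $\beta_k$ equals a fixed $\beta$ and $\hat q_k$ tends to some $q$. Passing to the limit in (4.3) shows that $q\in\mathcal Q^*(\beta)$.

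If $D_\beta(\theta)=0$, then $|q_k-\hat q_k|\le D_\beta(\hat\theta_k)\to0$. If $D_\beta(\theta)>0$, then $f_\beta(\theta)=q$, because $q$ makes the sum of squares vanish, and hence $\check q_k\to q$. In both cases $q_k\to q$ along the subsequence, which proves (1).

(2): The set $\{x(q):q\in\mathcal Q^*\}$ is a polytope, described by finitely many affine inequalities $g\le0$. Fix one of them. By (1) and Lemma 6.1, the bounded sequence $g(z_m)^+$ tends to zero almost surely. Then (6.1) gives

$$\mathbb E\sum_{t\le n}g(X(t))\le\bar T\sum_{m\le n}\mathbb Eg(z_m)^++Ch_n=o(n).$$

For the pathwise statement, take $Y_m$ as in Lemma 6.2, so that $|Y_m|\le CT_m^2$, and put $\bar Y_m=Y_m\mathbf 1[T_m^2\le m]$. Since $\mathbb ET^2<\infty$, almost surely $T_m^2/m\to0$ and $\bar Y_m=Y_m$ eventually. Also,

$$\sum_mm^{-2}\,\mathbb E\bar Y_m^2<\infty,\qquad|\mathbb E[Y_m-\bar Y_m\mid\mathcal G_m]|\le C\,\mathbb E[T^2;T^2>m]\to0.$$

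The martingale strong law now gives $\sum_{m\le j}(Y_m-\bar Tg(z_m))=o(j)$ almost surely. With (6.2), this yields $\limsup_n\frac1n\sum_{t\le n}g(X(t))\le0$. Hoffman's bound turns these inequalities into the stated convergence of distances. Δ

## 8. THEOREM 4.2 AND THE BIAS OF THE MIXTURES:

The case $p=2$ of Theorem 4.2 is contained in Theorem 4.1. Assume from now on that $2<p\le4$, and put $r=p/2\in(1,2]$.

Call $\beta$ *valid* if $\mathcal Q^*(\beta)\ne\emptyset$. Call it *terminal* if it is valid and has no valid refinement.

**Lemma 8.1.** *If $\beta=(F,I)$ is terminal, then $D_\beta(\theta)>0$, $\mathcal Q^*(\beta)=\{f_\beta(\theta)\}$, and $f_\beta(\theta)$ is strictly positive on $F$.*

**Proof:** The set $\mathcal Q^*(\beta)$ is a non-empty face of the feasible polytope of (LP), so it contains a vertex $q$ of that polytope. Since no refinement is valid, the support of $q$ is exactly $F$, and its tight constraints are exactly those in $I$.

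If $M_\beta(\theta)$ had a non-zero null vector, $q$ could be moved along it in both directions while remaining feasible. This is impossible at a vertex. So $M_\beta(\theta)$ has full column rank, and the claims follow. Δ

**Lemma 8.2.** *There is a non-random $k_0$ such that, for $k\ge k_0$ and on $\Gamma_k$, the vector $\hat\theta_k$ is regular and a pattern passes if and only if it is valid. In particular $\beta_k$ is terminal, and $|\hat q_k-f_{\beta_k}(\theta)|\le C\epsilon_k^2$.*

**Proof:** On $\Gamma_k$ and for large $k$, $\hat\theta_k$ is regular and $|x^\sigma(\hat\theta_k)-x^\sigma|\le C\epsilon_k^3$. Hence $\delta_k\le C\epsilon_k^3$ and $\epsilon_k^2\le\kappa_k\le2\epsilon_k^2$.

Optimal mixtures are then feasible in (4.2), so $v_k\le J^*+C\epsilon_k^3$. Applying (6.3) to $x(\tilde q_k)$ gives $v_k\ge J^*-C\epsilon_k^2$. Every element of $\mathcal Q^*(\beta)$ therefore satisfies (4.3) for large $k$, and valid patterns pass.

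Suppose that $\beta$ is not valid. By compactness, there is a fixed positive amount by which every mixture on $F$ violates at least one of the relations

$$c\cdot x(q)\le J^*,\qquad d_l\cdot x(q)\le V_l\ \ (\text{all }l),\qquad d_l\cdot x(q)\ge V_l\ \ (l\in I).$$

So $\beta$ fails for large $k$. As there are finitely many patterns, one $k_0$ serves for all of them.

Finally, (4.3) gives $|M_{\beta_k}(\theta)(\hat q_k-f_{\beta_k}(\theta))|\le C\epsilon_k^2$, and this matrix has full column rank. Δ

Define $q_k^*=f_{\beta_k}(\theta)$ if $k\ge k_0$ and $\Gamma_k$ occurs. Otherwise let $q_k^*$ be a fixed optimal mixture. Thus $q_k^*\in\mathcal Q^*$ always.

The next lemma shows that the mean of the error $q_k-q_k^*$ is far smaller than the bound on its typical size. It uses Rosenthal's inequality [16]: for centered i.i.d. variables $Y_i$ and $s\ge2$,

$$\mathbb E\Big|\sum_{i\le k}Y_i\Big|^s\le C_s\Big(k\,\mathbb E|Y_1|^s+(k\,\mathbb EY_1^2)^{s/2}\Big).$$

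**Lemma 8.3.** *For all $k\ge0$ and $n\ge1$,*

$$\mathbb E|q_k-q_k^*|^2\le C(k+1)^{1-r},\tag{8.1}$$

$$\sum_{k=0}^n|\mathbb E(q_k-q_k^*)|\le C\Big(h_n+\sum_{k=1}^nk^{-3(r-1)/2}\Big).\tag{8.2}$$

**Proof:** Mixtures are bounded, so only large $k$ matter. Let $\theta+Z'$ and $\theta+Z''$ be the averages obtained from $\theta_k'$ and $\theta_k''$ on replacing each $\xi_m$ by $\xi_m\mathbf 1[T_m^2\le k]$. The vectors $Z'$ and $Z''$ are i.i.d. They are independent of $\xi_3,\xi_6,\dots,\xi_{3k}$, which determine $\Gamma_k$, $\beta_k$ and $q_k^*$.

Put $a_k=\mathbb E[T^2;T^2>k]$. Both $a_k$ and $k^{-1}\mathbb E[T^4;T^2\le k]$ are at most $k^{1-r}\mathbb ET^p$. Lemma 5.1 and Rosenthal's inequality give

$$\begin{gathered}|\mathbb EZ'|\le Ca_k,\qquad\mathbb E|Z'|^2\le Ck^{1-r},\\ \mathbb E|Z'|^3\le C\big(a_k+k^{-2}\,\mathbb E[T^6;T^2\le k]+k^{-3(r-1)/2}\big).\end{gathered}\tag{8.3}$$

By Lemmas 8.1 and 8.2, there is $s>0$ with the following two properties. First, for terminal $\beta$, the function $f_\beta$ is smooth on a neighborhood of the closed ball of radius $s$ about $\theta$. Second, for large $k$ and on $\Gamma_k$, Step 3 accepts $\check q_k$ whenever $\theta_k'$ and $\theta_k''$ lie in this ball. Indeed, both $\check q_k$ and $\hat q_k$ are then close to $q_k^*$, which is positive on $F$, while $D_{\beta_k}(\hat\theta_k)$ is bounded away from zero.

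Let $\Omega_k$ be the event that $\Gamma_k$ occurs, that none of the $2k$ cycles entering $\theta_k',\theta_k''$ has $T_m^2>k$, and that $|Z'|,|Z''|\le s$. Since $k\,\mathbb P[T^2>k]\le a_k$,

$$\mathbb P[\Omega_k^c]\le C\big(k^{-2}+a_k+\mathbb E|Z'|^j\big),\qquad j=2,3.\tag{8.4}$$

On $\Omega_k$, $q_k=\check q_k$, and so $|q_k-q_k^*|\le C(|Z'|+|Z''|)$. Together with (8.3) and (8.4) for $j=2$, this proves (8.1).

For (8.2), expand on $\Gamma_k$, for $|z|\le s$:

$$f_{\beta_k}(\theta+z)=q_k^*+f'z+H(z,z)+O(|z|^3).$$

Here $f'$ is linear, $H$ is symmetric bilinear, and both depend only on $\beta_k$. In (4.4) the terms $H(Z',Z')$ and $H(Z'',Z'')$ cancel. Define

$$\Psi=\tfrac12f'(Z'+Z'')+H(Z',Z'')\ \text{ on }\Gamma_k,\qquad\Psi=0\ \text{ off }\Gamma_k.$$

Then, everywhere,

$$|q_k-q_k^*-\Psi|\le C\big(\mathbf 1_{\Omega_k^c}+|Z'|^3+|Z''|^3\big).$$

On $\Omega_k$ this is the expansion. Off $\Omega_k$ it holds because mixtures are bounded and $|\Psi|\le C(1+|Z'|^3+|Z''|^3)$.

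Independence gives $|\mathbb E\Psi|\le C(a_k+a_k^2)\le Ca_k$. Using (8.3) and (8.4) for $j=3$,

$$|\mathbb E(q_k-q_k^*)|\le C\big(k^{-2}+a_k+k^{-2}\,\mathbb E[T^6;T^2\le k]+k^{-3(r-1)/2}\big).$$

Finally, $\sum_{k\le n}a_k\le h_n$ and

$$\sum_{k\le n}k^{-2}\,\mathbb E[T^6;T^2\le k]\le2\,\mathbb E[T^4;T^2\le n]\le2h_n.$$

This proves (8.2). Δ

It remains to pass from cycles to slots. This needs care, because the number of cycles begun by time $n$ is correlated with the estimates.

**Proof of Theorem 4.2:** For $m\ge0$ and $k=\lfloor m/3\rfloor$, put $\eta_m=q_k-q_k^*$. Let $g$ be one of the functions $c\cdot x-J^*$ and $d_l\cdot x-V_l$. Since $g(x(q_k^*))\le0$,

$$g(z_{m+1})\le g(x(q_k))-g(x(q_k^*)),$$

and the right side is a fixed linear function of $\eta_m$. By Lemma 6.2,

$$R_n(\alpha)\le C\,\Big|\mathbb E\sum_{0\le m<\nu}\eta_m\Big|+Ch_n.\tag{8.5}$$

Let $S_m=T_1+\dots+T_m\ge m$. The event $[m<\nu]$ equals $[S_m\le n-1-T_0]$. Moreover $T_0$ is independent of $\xi_1,\xi_2,\dots$, which determine all the $\eta_m$ and $S_m$. After conditioning on $T_0$, it is enough to bound, uniformly in $0\le j\le n$,

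$$\Phi(j)=\sum_{m=0}^j\mathbb E[\eta_m;S_m\le j].$$

The term $\Phi(0)$ is a constant. For $j\ge1$ put $\bar m=j/\bar T$. The indicators of $[S_m\le j]$ and $[m\le\bar m]$ can differ only if $|S_m-m\bar T|\ge\bar T|m-\bar m|$. By the inequalities of Markov and Rosenthal with exponent $p=2r$, this has probability at most $Cj^r|m-\bar m|^{-2r}$ for $m\le j$. The Cauchy-Schwarz inequality and (8.1) yield

$$|\Phi(j)|\le\sum_{m\le\bar m}|\mathbb E\eta_m|+C\sum_{m=0}^j(m+1)^{(1-r)/2}\min\Big\{1,\Big(\frac{\sqrt j}{|m-\bar m|}\Big)^r\Big\}.$$

In the last sum, each term with $m\le\bar m/2$ is at most $Cj^{-r/2}$. Since $r>1$, the remaining terms add up to at most $Cj^{(1-r)/2}\sqrt j$. The whole sum is thus at most $Cj^{1-r/2}$. With (8.2) and (8.5),

$$R_n(\alpha)\le C\Big(h_n+\sum_{k=1}^nk^{-3(r-1)/2}+n^{1-r/2}\Big).$$

For $r=2$, all three terms are bounded. For $1<r<2$, each is $o(n^{2-r})$: the first by (5.1), the second because its summands are $o(k^{1-r})$, and the third because $1-r/2<2-r$. This proves the regret bounds.

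Lastly, by Lemma 7.1, almost surely $\Gamma_k$ occurs for all large $k$. By Lemma 8.2 and the starting rule of Step 2, $\beta_k$ is then eventually equal to one terminal pattern $\beta$. The proof of Theorem 4.1 places all limit points of $q_k$ in $\mathcal Q^*(\beta)$, which is a single point by Lemma 8.1. Δ

## 9. THEOREM 4.3 AND RARE LARGE BATCHES:

A batch of $M$ voice packets adds about $M^2/2$ to the cumulative voice backlog, whatever the controller does. When $M$ is a large multiple of $\sqrt n$, this exceeds the whole allowance $nV$. Until such a batch arrives, the controller has no sign that one is possible. The proof makes this quantitative, and then uses Baire's theorem to obtain laws that are bad at infinitely many horizons.

**Proof of Theorem 4.3:** Write $b=b(\{1,2\})$. The region $\mathcal P$ is a segment of the line $x_1/\mu_1+x_2/\mu_2=b$. On $\mathcal U_\phi$, therefore,

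$$V/\mu_1+J^*/\mu_2=b,\tag{9.1}$$

and $J^*$ is continuous in $Q$.

**Step 1: The set $\mathcal U_\phi$ is non-empty.** Take independent arrival streams with $\lambda_2=\mu_2/2$, the first stream being Bernoulli. By (3.1), $x_1^{(1,2)}=\mu_1b(\{1\})$ tends to zero with $\lambda_1$ and does not involve $\Lambda_{22}$. Fix $\lambda_1>0$ so small that $\rho<1$ and $x_1^{(1,2)}<V$.

The quantity $x_1^{(2,1)}=\mu_1(b-b(\{2\}))$ is affine in $\Lambda_{22}$, with slope

$$\frac{\mu_1}{2\mu_2^2}\Big(\frac1{1-\rho}-\frac1{1-\rho_{\{2\}}}\Big)>0.$$

A finitely supported second stream with mean $\lambda_2$ and large variance therefore gives a law in $\mathcal U_\phi$.

**Step 2: Reduction to a ball.** For the fixed policy $\pi$, the expectation $\mathbb E_Q\sum_{t\le n}X_i(t)$ is a sum of products $Q(a_1)\cdots Q(a_n)$, with non-negative coefficients that do not depend on $Q$. By Fatou's lemma it is lower semicontinuous in $Q$. Hence the sets

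$$\mathcal C_j=\{Q\in\mathcal U_\phi:\ R_n(\pi)\le j\omega_n\text{ for all }n\},\qquad j=1,2,\dots,$$

are closed in $\mathcal U_\phi$. Each $R_n(\pi)$ is finite, so the set in the theorem is the complement of their union. By Baire's theorem, it suffices to show that no $\mathcal C_j$ has an interior point.

Suppose that one does. Finitely supported laws are dense, so $\mathcal C_j$ contains a ball of some radius $3\kappa$, with $0<\kappa\le V$, about a finitely supported law $Q$.

**Step 3: Under $Q$ there is little slack.** Let $s_n=\mathbb E_Q\sum_{t\le n}X_1(t)$. Under $Q$ the sequence $h_n$ is bounded, so (2.3) and Lemma 6.2 give

$$\mathbb E_Q\sum_{t\le n}\big(X_1(t)/\mu_1+X_2(t)/\mu_2\big)\ge nb-C.$$

On the other hand, $\mathbb E_Q\sum_{t\le n}X_2(t)\le nJ^*+j\omega_n$. By (9.1), and since $\omega_n\ge1$,

$$s_n\ge nV-C\omega_n.\tag{9.2}$$

**Step 4: A nearby law violates the constraint.** For large $n$, let $M=\lceil4\sqrt{Vn}\,\rceil\le n/2$ and $\varepsilon=\kappa/\phi(M)$. Then $n\varepsilon\le\kappa n/M^2\le1$.

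Mark each slot independently with probability $\varepsilon$. Let the batch be $(M,0)$ in a marked slot, and let it be drawn from $Q$ otherwise. The resulting arrival law $Q'$ is at distance at most $\varepsilon(\mathbb E_Q\phi(|A|)+\phi(M))\le2\kappa$ from $Q$. Hence $Q'\in\mathcal C_j$.

With probability at least $1-n\varepsilon$, none of the first $n$ slots is marked. Given this event, the system evolves up to time $n$ as it does under $Q$.

With probability at least $1-e^{-n\varepsilon/2}\ge n\varepsilon/4$, some slot $t\le n-M$ is marked. At most one packet leaves per slot, so $X_1(t+i)\ge M-i+1$ for $1\le i\le M$. The cumulative voice backlog up to time $n$ is then at least $M^2/2\ge8Vn$.

These two events are disjoint. By (9.2),

$$\mathbb E_{Q'}\sum_{t\le n}X_1(t)\ge(1-n\varepsilon)s_n+2Vn^2\varepsilon\ge nV-C\omega_n+Vn^2\varepsilon.$$

Since $Q'\in\mathcal C_j$, the left side is at most $nV+j\omega_n$. Therefore

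$$V\kappa\,\frac{n^2}{\phi(M)}\le(C+j)\,\omega_n\qquad\text{for all large }n.$$

In case (a), the left side is of exact order $n^{2-p/2}$. In case (b), it tends to infinity. Either conclusion contradicts the choice of $\omega_n$. Δ
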